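\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym,dsfont,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\hV}{\widehat{V}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{example}[theo]{Example}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\numberwithin{equation}{section}

\title{Variance Bounds for Kernelized Off-Policy Evaluation\\ via Shortest Balanced Weights}
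\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
G\"unther, Semenovich and W\"uthrich evaluate insurance pricing policies with a kernelized inverse propensity score estimator. They show that it is unbiased, that its variance is at most a condition number times that of the classical estimator, and that inverse covariance weighting gives the best kernel. We give a short, self-contained proof of these results in full. The weights of all the estimators involved solve the same linear equation, and each kernel selects the solution that is shortest in its own norm. All variance statements then follow from one chain of three inequalities. The same orthogonality also yields the best possible constant and a diagonal weight matrix for the optimal kernel.
\end{abstract}

\section{Introduction}

An insurer who has experimented with its prices would like to know what a different pricing rule would have earned. The inverse propensity score (IPS) estimator, which originates with \cite{HT}, answers this question without bias. For a deterministic rule, however, it ignores every customer who was quoted a price other than the one the rule prescribes.

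Such observations become useful if the expected reward is linear in known functions of the action. \cite{Swaminathan} build their pseudoinverse estimator for slate recommendation on this idea. \cite{GSW}, henceforth GSW, develop a family of kernelized IPS estimators for insurance pricing, indexed by a weight matrix $W$. The member that has the propensities as weights is of pseudoinverse form. A related line of work optimizes weights across logging policies rather than across actions, see \cite{Nedelec} and \cite{HuhSeo}.

The main result of GSW is spread over four statements. The kernelized estimator is unbiased (their Proposition~4.2). Its conditional variance is at most $\kappa(W\Sigma)$ times that of IPS, where $\Sigma$ is the covariance matrix of the inversely weighted rewards and $\kappa$ is the ratio of the extreme eigenvalues (Proposition~4.4). For $W=\Sigma^{-1}$, it is at least as precise as IPS (Corollary~4.5) and as every other member of the family (Proposition~4.6). GSW obtain the bound by factoring the kernel through matrix square roots and estimating operator norms. For optimality they give a separate argument with Lagrange multipliers.

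The theory of linear models offers a second route, again with two arguments. Optimality is an instance of the theorem of \cite{Aitken}, whose textbook proof rests on an orthogonality relation. The loss caused by a wrong weight matrix was studied by \cite{Watson} and \cite{MM}. To bound it, one computes the covariance matrices of the weighted and the optimal least squares estimators, transforms to an orthonormal design, and applies the inequality of \cite{Kantorovich}, for instance in the matrix form of \cite{MO}.

This paper shows that one argument suffices. We write the orthogonality relation in the norm given by $W^{-1}$, rather than in the norm given by $\Sigma$. It then holds for every kernel, and it compares that kernel directly with every competitor, without passing through the optimal estimator. The ingredients are classical. For $W=\Sigma^{-1}$, the argument reduces to the textbook proof of Aitken's theorem. Weights of minimal distance under linear constraints are familiar from survey calibration \citep{DS}. The passage from optimality in one norm to near-optimality in an equivalent norm is the idea of the symmetric case of the lemma of \cite{Cea}. Our contribution is to combine them so that the entire result of GSW costs one eigenvalue comparison more than Aitken's theorem alone. Beyond elementary probability, we use only Pythagoras' theorem and the spectral theorem.

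Sections~\ref{sec:problem} and~\ref{sec:estimation} set up the notation. The complete proof is in Sections~\ref{sec:construction} and~\ref{sec:properties}. Sections~\ref{sec:constant} and~\ref{sec:application} contain refinements on which this proof does not depend.

\section{Problem formulation}\label{sec:problem}

A customer with features $\bX$ is offered an action $A\in\cA=\{a^{(1)},\dots,a^{(d)}\}$ and produces a reward $R$. We write $\varrho(\bx,a)$ for the expected reward at features $\bx$ and action $a$, and we set $\mu(\bx)=(\varrho(\bx,a^{(j)}))_{j=1}^d$.

The policy $\bar\pi$ to be evaluated acts on a possibly different set $\bar\cA=\{\bar a^{(1)},\dots,\bar a^{(m)}\}$. We identify $\bar\pi(\bx)\in\R^m$ with its vector of action probabilities, which is a coordinate vector if the policy is deterministic. Its value is
\[
V(\bar\pi)=\E[v(\bX)],\qquad v(\bx)=\sum_{k=1}^m\bar\pi_k(\bx)\,\varrho(\bx,\bar a^{(k)}).
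\]

Fix basis functions $\bff=(1,f_1,\dots,f_q)^\top$. Let $D$ and $\bar D$ be the matrices with rows $\bff(a^{(j)})^\top$ and $\bff(\bar a^{(k)})^\top$, respectively, and let $D$ have rank $q+1$. The \emph{regression assumption} of GSW is
\begin{equation}\label{eq:regression}
\varrho(\bx,a)=\bff(a)^\top\bbeta(\bx),\qquad a\in\cA\cup\bar\cA,
\end{equation}
for some function $\bbeta$. It gives $\mu=D\bbeta$ and $v=\bar\pi^\top\bar D\bbeta$. We impose it only where we say so.

\section{Estimation of value}\label{sec:estimation}

The data are independent triples $(\bX_i,A_i,R_i)$, $1\le i\le n$. Each $\bX_i$ is distributed as $\bX$. Given $\bX_i$, action $a^{(j)}$ is drawn with the known probability $p_{ij}=\widetilde\pi_i(a^{(j)}\mid\bX_i)>0$, where the logging policy $\widetilde\pi_i$ may vary with $i$. The law of the reward given features and action is the same for all $i$ and has a finite second moment.

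Define $\bY_i\in\R^d$ by $Y_{ij}=R_i\mathds{1}_{\{A_i=a^{(j)}\}}/p_{ij}$. Given $\bX_i$, this vector has mean $\mu(\bX_i)$, and we denote its covariance matrix by $\Sigma_i$. Any choice of \emph{weights} $u_i=u_i(\bX_i)\in\R^d$ defines an estimator
\[
\hV_u=\frac1n\sum_{i=1}^n u_i^\top\bY_i .
\]
For $\bar\cA=\cA$, the weights $u_i=\bar\pi(\bX_i)$ give the IPS estimator $\hV_{\rm IPS}$. With $\cF=\sigma(\bX_1,\dots,\bX_n)$, independence of the triples yields
\begin{equation}\label{eq:moments}
\E[\hV_u\mid\cF]=\frac1n\sum_{i=1}^n u_i^\top\mu(\bX_i),
\qquad
\Var(\hV_u\mid\cF)=\frac1{n^2}\sum_{i=1}^n u_i^\top\Sigma_iu_i .
\end{equation}

Two conventions are needed for the statements of GSW to be meaningful, and we adopt them. Estimators whose unconditional mean or variance is considered are integrable; their variance may be infinite. The matrix $\Sigma_i$ is nonsingular in statements that involve its inverse or a condition number.

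\section{Kernelized controls}

\subsection{Kernel construction}\label{sec:construction}

Let $W_i=W_i(\bX_i)\in\R^{d\times d}$ be symmetric and positive definite. The \emph{kernelized IPS estimator} of GSW is $\hV_{\rm K}=\hV_\omega$, where
\begin{equation}\label{eq:kernel}
\omega_i=\bK_i\,\bar\pi(\bX_i),\qquad \bK_i=W_iD\,(D^\top W_iD)^{-1}\bar D^\top .
\end{equation}
We call weights $u$ \emph{balanced} if
\begin{equation}\label{eq:balance}
D^\top u_i=\bar D^\top\bar\pi(\bX_i),\qquad 1\le i\le n .
\end{equation}
Multiplying \eqref{eq:kernel} by $D^\top$ shows that the weights of every kernel are balanced. The IPS weights are balanced as well, because $\bar D=D$ when $\bar\cA=\cA$. The only other feature of \eqref{eq:kernel} that we need is that $\omega_i=W_iDc_i$ for some vector $c_i$.

\subsection{Statistical properties}\label{sec:properties}

Under the regression assumption, balance determines the conditional mean.

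\begin{proposition}[Unbiasedness]\label{prop:unbiased}
Under \eqref{eq:regression}, all balanced weights $u$ satisfy $\E[\hV_u\mid\cF]=\frac1n\sum_{i=1}^n v(\bX_i)$. In particular, $\E[\hV_{\rm K}]=V(\bar\pi)$.
\end{proposition}

\begin{proof}
At $\bX_i$ we have $u_i^\top\mu=u_i^\top D\bbeta=\bar\pi^\top\bar D\bbeta=v$. Insert this into \eqref{eq:moments}.
\end{proof}

The next result contains all the variance comparisons. It does not require \eqref{eq:regression}. We write $\kappa(M)$ for the largest eigenvalue of $M$ divided by the smallest.

\begin{theo}[Variance bound]\label{thm:bound}
For all symmetric positive-definite $W_i$ and all balanced weights $u$,
\begin{equation}\label{eq:bound}
\Var(\hV_{\rm K}\mid\cF)\;\le\;\max_{1\le i\le n}\kappa(W_i\Sigma_i)\;\Var(\hV_u\mid\cF).
\end{equation}
For $\bar\cA=\cA$, this applies in particular to $\hV_u=\hV_{\rm IPS}$.
\end{theo}

\begin{proof}
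Fix $i$ and drop it from the notation. Give $\R^d$ the inner product $\langle y,z\rangle=y^\top W^{-1}z$, with norm $\|\cdot\|$. Since $\omega=WDc$, and since $u$ and $\omega$ are both balanced,
\begin{equation}\label{eq:orth}
\langle\omega,u-\omega\rangle=c^\top D^\top(u-\omega)=0,
\qquad\text{so}\qquad
\|u\|^2=\|\omega\|^2+\|u-\omega\|^2 .
\end{equation}
Next, $\langle y,W\Sigma z\rangle=y^\top\Sigma z$, so $W\Sigma$ is self-adjoint and positive definite for this inner product. By the spectral theorem, $y^\top\Sigma y$ lies between $\lambda_{\min}\|y\|^2$ and $\lambda_{\max}\|y\|^2$, where $0<\lambda_{\min}\le\lambda_{\max}$ are the extreme eigenvalues of $W\Sigma$. Therefore
\begin{equation}\label{eq:chain}
\omega^\top\Sigma\,\omega\;\le\;\lambda_{\max}\|\omega\|^2\;\le\;\lambda_{\max}\|u\|^2\;\le\;\frac{\lambda_{\max}}{\lambda_{\min}}\;u^\top\Sigma\,u .
\end{equation}
Sum over $i$ and use \eqref{eq:moments}.
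\end{proof}

Because the competitor $u$ is arbitrary, optimality is the case $\kappa=1$.

\begin{cor}[Minimal variance]\label{cor:minimal}
Assume \eqref{eq:regression}, and let $\bK_i^*$ be the kernel with $W_i=\Sigma_i^{-1}$. Then $\Var(\hV_{{\rm K}^*})\le\Var(\hV_u)$ for all balanced weights $u$. In particular,
\begin{enumerate}
\item[(a)] $\Var(\hV_{{\rm K}^*})\le\Var(\hV_{\rm IPS})$ if $\bar\cA=\cA$;
\item[(b)] $\Var(\hV_{{\rm K}^*})\le\Var(\hV_{\rm K})$ for every $\bar\cA$ and all kernels \eqref{eq:kernel}.
\end{enumerate}
\end{cor}

\begin{proof}
The factor in \eqref{eq:bound} equals one, and the two estimators have the same conditional mean by Proposition~\ref{prop:unbiased}. Apply the law of total variance.
\end{proof}

All four statements of GSW are now proved, for deterministic and stochastic policies alike. Table~\ref{tab:map} shows the correspondence. We have not formed a matrix square root, estimated an operator norm, or solved an optimization problem.

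\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Statement in GSW & Obtained from & Weights $u$\\
\midrule
Proposition 4.2 (unbiasedness) & Proposition~\ref{prop:unbiased} & any kernel\\
Proposition 4.4 (variance bound) & Theorem~\ref{thm:bound} & IPS\\
Corollary 4.5 (comparison with IPS) & Corollary~\ref{cor:minimal}(a) & IPS\\
Proposition 4.6 (minimal variance) & Corollary~\ref{cor:minimal}(b) & any kernel\\
\bottomrule
\end{tabular}
\caption{The results of \cite{GSW} as special cases.}
\label{tab:map}
\end{table}

\subsection{Best possible constant}\label{sec:constant}

The classical route through Kantorovich's inequality is longer than the proof above, but it gives a smaller constant. That constant can also be read off from \eqref{eq:orth}, by completing a square.

\begin{proposition}[Kantorovich constant]\label{prop:sharp}
In \eqref{eq:bound}, each $\kappa=\kappa(W_i\Sigma_i)$ may be replaced by $(\kappa+1)^2/(4\kappa)$.
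\end{proposition}

\begin{proof}
Keep the notation of the proof of Theorem~\ref{thm:bound}, and put $(y,z)=y^\top\Sigma z$, with norm $|\cdot|$. The matrix $T=(W\Sigma)^{-1}$ satisfies $(y,Tz)=\langle y,z\rangle$, so it is self-adjoint for $(\cdot,\cdot)$. Set
\[
t=\frac{2\lambda_{\min}\lambda_{\max}}{\lambda_{\min}+\lambda_{\max}},\qquad
\delta=\frac{\kappa-1}{\kappa+1},\qquad g=tT\omega .
\]
The eigenvalues of $tT$ lie in $[1-\delta,1+\delta]$, so $|\omega-g|\le\delta|\omega|$. By \eqref{eq:orth}, $(u-\omega,g)=0$. Hence
\begin{equation}\label{eq:sharp}
|u|^2=|\omega|^2-|\omega-g|^2+|u-g|^2\;\ge\;(1-\delta^2)\,|\omega|^2=\frac{4\kappa}{(\kappa+1)^2}\,|\omega|^2 .
\end{equation}
Sum over $i$ as before.
\end{proof}

\begin{example}\normalfont
This constant is attained in the present model. Take $\bar\cA=\cA=\{-1,0,1\}$, $\bff(a)=(1,a^2)^\top$ and uniform logging. Let $R=\pm1/\sqrt3$ with equal probabilities, independently of $(\bX,A)$, so that $\Sigma=I$. The policy that always takes action $0$ has IPS weights $e=(0,1,0)^\top=D(1,-1)^\top$. With $h=(1,0,-1)^\top/\sqrt2$ and $\tau\ge0$, set
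\[
W=I+\tau(eh^\top+he^\top)+2\tau^2hh^\top .
\]
On the span of $e$ and $h$, this matrix has trace $2(1+\tau^2)$ and determinant $1+\tau^2$. Its two eigenvalues there are positive and enclose $e^\top We=1$, which is the third eigenvalue. Thus $(\kappa+1)^2/(4\kappa)=1+\tau^2$, and every $\kappa\ge1$ occurs.

The vector $We=e+\tau h$ has the form $WDc$, and it is balanced because $D^\top h=0$. Since $D^\top WD$ is invertible, balance determines $c$, so $\omega=e+\tau h$. The ratio of the variances of $\hV_{\rm K}$ and $\hV_{\rm IPS}$ is therefore exactly $1+\tau^2$.
\end{example}

\section{Application to insurance pricing}\label{sec:application}

We now apply \eqref{eq:orth} to the two kernels that GSW compare numerically. Throughout this section we assume \eqref{eq:regression}, and that the second moments $s_j(\bx)=\E[R^2\mid\bX=\bx,A=a^{(j)}]$ are positive.

\subsection{Diagonal weights for the optimal kernel}

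Let $S_i=\diag(s_j(\bX_i)/p_{ij})_{j=1}^d$. At most one entry of $\bY_i$ is nonzero, so $\E[\bY_i\bY_i^\top\mid\bX_i]=S_i$. Thus $\Sigma_i=S_i-\mu(\bX_i)\mu(\bX_i)^\top$, which is Proposition~4.7 of GSW. For balanced weights it follows that
\begin{equation}\label{eq:second}
u_i^\top\Sigma_iu_i=u_i^\top S_iu_i-v(\bX_i)^2 .
\end{equation}
The rank-one term is therefore irrelevant to the choice of kernel. This is an instance of a known invariance of best linear unbiased estimators, see \cite{Rao}.

\begin{proposition}[Diagonal weight matrix]\label{prop:diagonal}
Let $\bK_i^\circ$ be the kernel with $W_i=S_i^{-1}=\diag(p_{ij}/s_j(\bX_i))_{j=1}^d$, and let $\omega_i^\circ$ be its weights. For all balanced $u$, even if some $\Sigma_i$ are singular,
\begin{equation}\label{eq:gain}
\Var(\hV_u\mid\cF)-\Var(\hV_{{\rm K}^\circ}\mid\cF)=\frac1{n^2}\sum_{i=1}^n(u_i-\omega_i^\circ)^\top S_i\,(u_i-\omega_i^\circ).
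\end{equation}
If $\Sigma_i$ is nonsingular, then $\bK_i^\circ=\bK_i^*$.
\end{proposition}

\begin{proof}
Identity \eqref{eq:orth} does not involve $\Sigma$. With $W=S_i^{-1}$ and \eqref{eq:second}, it gives \eqref{eq:gain} term by term. Hence $\omega_i^\circ$ is the only balanced minimizer of $u_i^\top\Sigma_iu_i$. By \eqref{eq:chain}, $\bK_i^*\bar\pi(\bX_i)$ is such a minimizer. The two kernels thus agree on every coordinate vector.
\end{proof}

Identity \eqref{eq:gain} also decides when the improvement over IPS is strict. Take $\bar\cA=\cA$, a deterministic policy and $f_k(a)=a^k$. If $d=q+1$, then \eqref{eq:balance} has only one solution, and there is no gain. Suppose that $d\ge q+2$, as in the experiments of GSW. The entries of $\omega_i^\circ$ sum to one, and up to positive factors they are the values on $\cA$ of a polynomial of degree at most $q$. At least $d-q\ge2$ of them are therefore nonzero. The IPS weights have one nonzero entry, so the conditional variance decreases strictly.

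\subsection{Efficiency of the naive kernel}

The naive kernel of GSW uses $W_i=\diag(p_{ij})_{j=1}^d$. Then $W_iS_i=\diag(s_j(\bX_i))_{j=1}^d$ has condition number $\gamma_i=\max_js_j(\bX_i)/\min_js_j(\bX_i)$. Inequality \eqref{eq:sharp} holds for any symmetric positive-definite matrix in place of $\Sigma$. Applying it to $S_i$ and $u=\omega_i^\circ$, and using \eqref{eq:second}, we find that the naive weights $\omega_i$ satisfy
\[
\omega_i^\top\Sigma_i\,\omega_i-(\omega_i^\circ)^\top\Sigma_i\,\omega_i^\circ\;\le\;\frac{(\gamma_i-1)^2}{4\gamma_i}\;(\omega_i^\circ)^\top S_i\,\omega_i^\circ .
\]
The factor on the right does not depend on the logging policy. If the second moments of the reward differ across prices by a factor of at most $1.5$, the excess conditional variance of a summand is at most $1/24$ of the conditional second moment of the optimal summand. This is consistent with the close agreement between the two kernels that GSW observe.

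\section{Conclusion}

The IPS estimator and all kernelized estimators use weights that solve the balance equation \eqref{eq:balance}. Under the regression assumption, this equation makes them unbiased. Among its solutions, a kernel selects the shortest in the norm given by $W^{-1}$, while variance is squared length in the norm given by $\Sigma$. Comparing the two norms proves the variance bound of GSW, and making them equal proves both optimality statements.

As in GSW, optimality refers to estimators that weight each observation separately, with the required moments known. It would be useful to quantify the cost of estimating these moments from the same sample. By Proposition~\ref{prop:diagonal}, only the ratios between the $d$ second moments are needed.

\end{document}
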